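# Limits of Additive Steganography in Centered Quadratic Gibbs Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Arsh et al. model a digital cover of $n$ elements by a Gibbs distribution with quadratic potentials, replace this distribution by a Gaussian, and obtain a maximum payload of about $\sqrt2\,\epsilon\sqrt n$ nats at security level $\epsilon$. This paper determines how far that value can be exceeded when the Gibbs distribution is kept on the integers. Embedding is additive, independent of the cover, and uses an unlimited secret key. Suprema are taken over all positive definite quadratic energies on $\mathbb Z^n$ centered at an integer point. For fixed $\epsilon$, the largest mutual information at KL divergence $2\epsilon^2$ is shown to be $(1+o(1))\epsilon^2n/\ln n$. If the detection probability of the optimal detector (the total variation distance) is limited to $\epsilon$ instead, the largest reliable payload is linear in $n$, at $\Theta(\epsilon^3)$ nats per element. Each result consists of a construction and a matching converse. When both the KL constraint and reliable decoding are required, an upper bound of $O(n^{2/3}\ln^{1/3}n)$ is proved, and its tightness is left open.

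## I. Introduction

A steganographic sender perturbs a cover object so that a receiver can extract a message while a warden cannot tell that anything was changed. The usual description of this trade-off is the Square Root Law (SRL): a cover of $n$ elements safely holds a payload of order $\sqrt n$.

El-Arsh, Abdelaziz, Elliethy, Aly and Gulliver [1] proposed an exact form of this law for multimedia. They start from a Gibbs distribution on a discrete state space, choose quadratic clique potentials, and identify the result with a quantized correlated Gaussian. They then maximize the mutual information of additive embedding subject to a KL divergence of at most $2\epsilon^2$. Computing with the continuous Gaussian, they find

$$\frac n2\ln\Big(-W\big(-\tfrac{4\epsilon^2}{n}-1-i\pi\big)\Big)\sim\sqrt2\,\epsilon\sqrt n \tag{1}$$

for every $n\times n$ covariance matrix, where $W$ is the Wright omega function.

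Formula (1) is correct for continuous Gaussian covers. One might expect the restriction to integers to affect only its constant. It is shown here that it affects the order of growth. Over quadratic Gibbs covers with an integer center, the optimization problem of [1] has the asymptotic value $\epsilon^2n/\ln n$. The detection constraint from which that problem was derived even permits a positive rate, whose optimal order is $\epsilon^3$.

The cause is a phase transition. A single quadratic Gibbs distribution on $\mathbb Z^d$ can put most of its mass on one point and spread the rest over exponentially many points. Adding a sample of the second phase to the first produces something that the cover source could have produced itself.

Section II reviews earlier work, and Sections III and IV set up the problems and the cover model. Section V states the two theorems, proves the first, and proves the converse part of the second. Section VI gives the positive-rate code. Sections VII to IX compare the results with the SRL and discuss their scope, and Section X concludes.

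## II. Related Work

The SRL was proved for Gaussian channels in [2], and its constant was found for memoryless channels in [3], [4]. Steganographic versions cover Markov chains [5] and random fields with decaying dependence [6].

The closest results are those of Bouette, Luzzi and Wang. In [7] they proved that, under a KL constraint, continuous Gaussian noise has the same square root constant for every invertible covariance matrix. This confirms the asymptotics of (1) in the continuous case. In [8] they bounded the constant for general memoryless additive noise in terms of its varentropy. Neither paper treats correlated noise on a lattice.

Positive rates are known in other settings, for example when embedding depends on the cover [9], when the noise level is uncertain [10], or when a jammer is present [11]. Here the sender ignores the cover, and all parameters of its quadratic energy are fixed and public. The code hides one event among naturally occurring events, an idea familiar from covert packet insertion [12].

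The lattice tools used below are due to Banaszczyk [13] and Siegel [14]. It is known that a lattice can have substantial Gaussian mass away from the origin while having no short vectors [15, Lemma 2.7], and Gibbs measures on random lattices are studied in [16]. Lemma 2 is a tuned form of this phenomenon. The contribution here is its effect on steganographic payload, together with converses that hold for all lattices.

## III. System Model and Problem Statement

| Symbol | Meaning |
|---|---|
| $c,\ m,\ s=c+m$ | Cover, coded message, stego object |
| $P,\ M,\ Q=P*M$ | Their distributions |
| $J$ | Number of messages; the payload is $\ln J$ nats |
| $P_B$ | Average probability of decoding error |
| $P_D=\frac12\lVert Q-P\rVert_1$ | Detection probability, as defined in [1] |
| $\mathbb E[X;F]$ | Expectation of $X\mathbf 1_F$ |

A *centered quadratic Gibbs cover* has the distribution

$$P(x)\propto\exp\big(-\tfrac12(x-\mu)^T\Sigma^{-1}(x-\mu)\big),\qquad x\in\mathbb Z^n,$$

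where $\Sigma$ is positive definite and $\mu\in\mathbb Z^n$. This is the Gibbs model of [1, Sec. IV] with alphabet $\mathbb Z$ and an integer center.

A code maps a uniform message and an independent secret key to $m\in\mathbb Z^n$, independently of $c$. The receiver sees $s$ and the key. As in [1], the key may contain the entire codebook. The warden knows $P$ and $M$, and the smallest sum of its two error probabilities is $1-P_D$.

### A. Problem Statement

The first quantity is the optimization problem of [1], maximized also over the cover:

$$I_n^*(\epsilon)=\sup_{P,M}\big\{I(m;s):\ \mathcal D(Q\|P)\le2\epsilon^2\big\}. \tag{2}$$

The second uses the detection constraint itself:

$$R^*(\epsilon)=\sup\big\{R:\ \ln J\ge Rn,\ P_D\le\epsilon,\ P_B\to0\big\}, \tag{3}$$

where the conditions must hold for some sequence of covers and codes with $n\to\infty$. Both suprema range over centered quadratic Gibbs covers.

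## IV. Stochastic Cover Model

The substitution $x\mapsto\Sigma^{-1/2}(x-\mu)$ turns the cover into

$$P(x)=e^{-|x|^2/2}/Z,\qquad x\in\Lambda=\Sigma^{-1/2}\mathbb Z^n .$$

Up to rotation, every full-rank lattice arises in this way. These coordinates are used from now on. The likelihood ratio is

$$L(x)=\frac{Q(x)}{P(x)}=\sum_vM(v)\,e^{\langle v,x\rangle-|v|^2/2}. \tag{4}$$

Since $\mathbb Ec=0$,

$$I(m;s)+\mathcal D(Q\|P)=\mathbb E\ln\frac{P(c)}{P(c+m)}=\tfrac12\mathbb E|m|^2. \tag{5}$$

Multiplying $m$ by a uniform sign stored in the key preserves $|m|$ and $P_B$. By convexity and the symmetry of $P$, it does not increase the total variation, KL or $\chi^2$ divergence. Hence **$M$ is assumed symmetric in all converse proofs.**

Call a random vector $y\in\mathbb R^n$ *$A$-sub-Gaussian* if $\mathbb Ee^{\langle a,y\rangle}\le Ae^{|a|^2/2}$ for all $a$.

**Lemma 1** [13]. *The cover $c$ is 1-sub-Gaussian.*

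This is the inequality $\sum_{x\in\Lambda}e^{-|x-a|^2/2}\le Z$, which follows from Poisson summation.

Let $y$ be $A$-sub-Gaussian, $a$ a unit vector, and $\Pi$ an orthogonal projection of rank $r$. For $t\ge0$ and $0\le\theta<1$,

$$\Pr[\langle a,y\rangle\ge t]\le Ae^{-t^2/2},\qquad \mathbb Ee^{\theta|\Pi y|^2/2}\le A(1-\theta)^{-r/2}. \tag{6}$$

The first bound is Chernoff's. The second follows by averaging the definition over $\mathcal N(0,\theta\Pi)$. In particular, for $\gamma>0$ and $\theta=\gamma/(1+\gamma)$,

$$\mathbb Ee^{\theta(|y|^2-(1+\gamma)n)/2}\le A\big((1+\gamma)e^{-\gamma}\big)^{n/2}. \tag{7}$$

The Donsker–Varadhan inequality $\mathbb E_\nu f\le\mathcal D(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^f$ will also be used.

**Lemma 2.** *Let $1/d\le p\le1/2$, where $p$ may depend on $d$. There are lattices $\Lambda_d\subset\mathbb R^d$ whose cover distribution is $(1-p)\delta_0+pB$ with $B(0)=0$, such that $b\sim B$ is $(1/p)$-sub-Gaussian and $|b|^2/d\to1$ in probability and in mean as $d\to\infty$.*

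*Proof.* Put $\delta=d^{-1/4}$ and $\vartheta(\beta)=\sum_{x\ne0}e^{-\beta|x|^2/2}$. Siegel's theorem [14] states that, for $d\ge2$ and integrable $f\ge0$, the mean of $\sum_{x\neq0}f(x)$ over lattices of covolume $V$ is $V^{-1}\int f$. Hence some lattice of covolume $(2\pi)^{d/2}$ satisfies $\vartheta(1+\delta)\le(1+\delta)^{-d/2}$. For this lattice, Poisson summation gives $1+\vartheta(\beta)\ge\beta^{-d/2}$ for all $\beta>0$.

Choose $\beta$ with $\vartheta(\beta)=p/(1-p)\in[1/d,1]$. The two bounds give $1-2/d\le\beta<1+\delta$ for large $d$. Therefore

$$\sum_{0<|x|^2\le(1-\delta)d}e^{-\beta|x|^2/2}\le e^{(1+\delta-\beta)(1-\delta)d/2}(1+\delta)^{-d/2}\le e^{1-\sqrt d/4},$$

using $\ln(1+\delta)\ge\delta-\delta^2/2$.

Scale the lattice by $\sqrt\beta$. Its nonzero points then have total probability $p$, and

$$\Pr[|b|^2\le\beta(1-\delta)d]\le de^{1-\sqrt d/4}\to0.$$

Since $B\le P/p$, Lemma 1 gives the sub-Gaussian property. Then (7) with $A=d$ controls the upper tail of $|b|^2$, in probability and in mean. ∎

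## V. Main Results

The theorems rest on the following assumptions.

- The cover is a centered quadratic Gibbs cover whose parameters are public.
- The coded message is added to the cover and is independent of it.
- The key length is unrestricted.

**Theorem 1.** *For every fixed $\epsilon>0$,*

$$I_n^*(\epsilon)=(1+o(1))\,\frac{\epsilon^2n}{\ln n}.$$

**Theorem 2.** *There is an absolute constant $C_0$ such that, for $0<\epsilon<1$:*

1. $R^*(\epsilon)\ge\dfrac1{4\lceil\epsilon^{-3}\rceil}\ge\dfrac{\epsilon^3}8$;
2. $R^*(\epsilon)\le C_0\,\epsilon^3$.

### A. Solution of (2)

Write $\Delta=2\epsilon^2$ and fix $0<\gamma<1$. In this subsection, implied constants depend only on $\epsilon$ and $\gamma$. For a symmetric $M$ with $\mathcal D(Q\|P)\le\Delta$, define

$$\kappa(v)=\mathbb E\big(\ln L(c+v)-1\big)_+,\qquad S_h=\{v:\kappa(v)\le(1-\gamma)h\}.$$

The function $\kappa$ is even and measures the cost of sending $v$. Since $L(\ln L-1)_+\le L\ln L-L+1$,

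$$\mathbb E\kappa(m)\le\Delta. \tag{8}$$

The next lemma shows that long vectors of low cost are rare. The idea is that a cheap stego object looks like a cover, so a second embedding into it must also be cheap.

**Lemma 3.** *For large $n$, $0<h\le\ln n$ and $r>0$:*

1. $\mathbb E\big[|m|^2;\,|m|^2>(1+\gamma)n\big]=O(1)$;
2. $M\big(S_h\cap\{|v|^2\ge(1+\gamma)n/2\}\big)^2=O(e^h/n)$;
3. $M\big(S_h\cap\{|v|^2\ge r\}\big)^2=O\big(e^hn\sqrt{\ln n}\;r^{-3/2}+1/n\big)$.

*Proof.* Let $g_0(x)=(|x|^2-(1+\gamma/2)n)_+$. By (7) and the Donsker–Varadhan inequality, $\mathbb Eg_0(s)=O(1)$. Jensen's inequality gives $\mathbb Eg_0(c+v)\ge(|v|^2-(1+\gamma/2)n)_+$, and part 1 follows.

Put $H=e^{h+1}$ and $\lambda=\sqrt{2\ln(2/\gamma)}$. For $v\in S_h$, Markov's inequality gives $\Pr[L(c+v)\le H]\ge\gamma$. By (6), every unit vector $a$ then satisfies

$$\Pr[L(c+v)\le H,\ \langle a,c\rangle\ge-\lambda]\ge\gamma/2. \tag{9}$$

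Let $m'$ be an independent copy of $m$. On $\{L\le H\}$ we have $Q\le HP$. Thus, for every $g\ge0$,

$$\mathbb E[g(c+m+m');\,L(c+m)\le H]\le H\,\mathbb Eg(s). \tag{10}$$

For part 2, let $S$ be the set in question and take $v,v'\in S$. On the event in (9) with $a=v/|v|$,

$$|c+v|^2\ge|v|^2-2\lambda|v|\ge(1+\gamma)n/2-O(\sqrt n).$$

For at least one sign, $|c+v\pm v'|^2\ge|c+v|^2+|v'|^2$, and then $g_0(c+v\pm v')\ge\gamma n/4$. Both $S$ and $M$ are symmetric, so (10) gives $M(S)^2\gamma^2n/16\le O(H)$.

For part 3, let $S=S_h\cap\{|v|^2\ge r\}$. The quadratic energy satisfies

$$P(x-v-v')\,e^{\langle v,v'\rangle}=P(x-v)P(x-v')/P(x).$$

Summing over $v$, $v'$ and $x$ yields

$$\mathbb E\frac{e^{\langle m,m'\rangle}}{L(c+m+m')}=\sum_xP(x)\frac{L(x)^2}{L(x)}=1.$$

Apply $t_+\le(\ln\ell)_++e^t/\ell$ with $t=\langle m,m'\rangle$ and $\ell=L(c+m+m')$, on the event that $m,m'\in S$ and $L(c+m)\le H$. By (8) and (10),

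$$\gamma\,\mathbb E[\langle m,m'\rangle_+;\,m,m'\in S]\le H(\Delta+1)+1.$$

By symmetry, $\mathbb E[|\langle m,m'\rangle|;\,m,m'\in S]=O(e^h)$.

Next, (9) and (6) give, for unit $a$ and $t\ge0$,

$$\tfrac\gamma2\,M\big(S\cap\{\langle a,v\rangle\ge t+\lambda\}\big)\le Q\big(L\le H,\ \langle a,x\rangle\ge t\big)\le He^{-t^2/2}.$$

Let $u=m/|m|$, $u'=m'/|m'|$ and $\tau=\lambda+\sqrt{6\ln n}$. The event that $m,m'\in S$ and $|\langle m,u'\rangle|>\tau$ therefore has probability $O(n^{-2})$. For all other pairs in $S$, we have $\langle u,u'\rangle^2\le\tau r^{-3/2}|\langle m,m'\rangle|$. The matrix $\mathbb E[uu^T;m\in S]$ has trace $M(S)$, so

$$\frac{M(S)^2}n\le\big\|\mathbb E[uu^T;m\in S]\big\|_F^2=\mathbb E[\langle u,u'\rangle^2;\,m,m'\in S]=O\big(\tau r^{-3/2}e^h+n^{-2}\big).$$

This proves part 3. ∎

*Proof of Theorem 1.* For the upper bound, apply part 2 of Lemma 3 with $h=(1-\gamma)\ln n$. Apply part 3 with $h=\frac12(1-\gamma)\ln n$ and $r=n/\ln^2n$. Both exceptional sets have mass $O(n^{-\gamma/5})$.

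The vectors with $|v|^2>(1+\gamma)n$ or $|v|^2<r$, together with the remaining vectors of these two sets, contribute $o(n/\ln n)$ to $\mathbb E|m|^2$. Every other $v$ satisfies one of the following:

- $|v|^2\le(1+\gamma)n$ and $\kappa(v)>(1-\gamma)^2\ln n$;
- $|v|^2\le\frac12(1+\gamma)n$ and $\kappa(v)>\frac12(1-\gamma)^2\ln n$.

In both cases $|v|^2\le\frac{1+\gamma}{(1-\gamma)^2}\frac n{\ln n}\kappa(v)$. By (5) and (8),

$$I(m;s)\le\Big(\frac{1+\gamma}{(1-\gamma)^2}+o(1)\Big)\frac{\epsilon^2n}{\ln n}.$$

For the lower bound, use Lemma 2 with $d=n$ and $p=1/n$. Let $M=(1-q)\delta_0+qB$ with $q=(1-\gamma)\Delta/\ln n$. Then

$$Q=(1-q)P+q(1-p)B+qp\,(B*B).$$

Here $\mathcal D(B\|P)=\ln n$. For independent $b,b'\sim B$,

$$\mathcal D(B*B\|P)\le-\mathbb E\ln P(b+b')=\mathbb E|b|^2-\ln(1-p)=O(n).$$

Convexity gives $\mathcal D(Q\|P)\le q(\ln n+O(1))\le\Delta$ for large $n$. By (5),

$$I(m;s)\ge\tfrac q2\mathbb E|b|^2-\Delta=(1-\gamma-o(1))\frac{\epsilon^2n}{\ln n}.$$

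Letting $\gamma\to0$ completes the proof. ∎

### B. Converse for (3)

Two auxiliary facts are needed. The first is the information-density argument of Verdú and Han [17].

**Lemma 4.** *Every code satisfies $\Pr[|m|^2\le\ln J]\le P_B+2J^{-1/32}$.*

*Proof.* For each key, the decoding regions are disjoint. Hence the event that decoding is correct and $P(c)\le J^{3/4}P(s)$ has probability at most $J^{-1/4}$. If $|m|^2\le\ln J$ and $P(c)>J^{3/4}P(s)$, then $\langle c,m\rangle>\frac14\ln J$. By (6), this has probability at most $J^{-1/32}$. ∎

The second is proved in Appendix A.

**Lemma 5.** *Fix $A\ge1$ and $0<\alpha\le1$, and let $n$ be large in terms of these. If $x,y\in\mathbb R^n$ are independent and identically distributed, $A$-sub-Gaussian, and satisfy $\alpha n\le|x|^2\le2n$, then*

$$\Pr\big[|\langle x,y\rangle|>n^{1/4}\big]\ge\alpha/5.$$

*Proof of Theorem 2, part 2.* Consider a sequence as in (3) with $R>0$. By Lemma 4, $|m|^2\ge Rn$ with probability tending to 1. If $R>1$, then (6) and (7) show that the test $|x|^2>(1+R)n/2$ forces $P_D\to1$. Thus $R\le1$, and it suffices to treat $\epsilon\le10^{-3}$.

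*Step 1: most coded messages are sub-Gaussian.* For $u\in\Lambda$, let

$$F_u=\{x:\ L(x+u)>2\ \text{ or }\ L(x-u)>2\}.$$

Since $Q(L>2)\le2\mathbb E(L(c)-1)_+\le2\epsilon$, we have $\mathbb EP(F_m)\le4\epsilon$. So $G_0=\{u:P(F_u)\le16\epsilon\}$ has mass at least $3/4$ under $M$.

For $v\in G_0$ and any $a$, the event $\{L(c+v)\le2,\ \langle a,c\rangle\ge0\}$ has probability at least $1/4$. Therefore

$$\sum_{v\in G_0}M(v)e^{\langle a,v\rangle}\le4\,\mathbb E[e^{\langle a,s\rangle};L(s)\le2]\le8e^{|a|^2/2}.$$

Thus $M$ conditioned on any subset of $G_0$ of mass at least $1/4$ is 32-sub-Gaussian. By (7), the set $G=G_0\cap\{Rn\le|v|^2\le2n\}$ has mass at least $1/2$ for large $n$.

*Step 2: grouping the coded messages.* Put $T=n^{1/4}$ and start with $G'=G$. While $M(G')\ge1/4$, Lemma 5 provides $u_i\in G'$ such that

$$U_i=\{v\in G':|\langle v,u_i\rangle|>T\}$$

has mass at least $R/20$. Remove $U_i$ from $G'$ and repeat. This produces disjoint sets $U_1,\dots,U_K$ of total mass at least $1/4$, with $K\le20/R$.

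Write $F_i=F_{u_i}$, and let $L_i$ be the part of the sum (4) over $U_i$. For $x\notin F_i$,

$$L_i(x)\le e^{-T}\big(L(x+u_i)+L(x-u_i)\big)\le4e^{-T}. \tag{11}$$

So $L_i$ is negligible outside a set of cover probability at most $16\epsilon$. In particular, for large $n$,

$$M(U_i)=\mathbb EL_i(c)\le Q(F_i)+4e^{-T}\le18\epsilon.$$

With $t=1/(1600K\epsilon)$, it also follows that

$$\sum_i\Pr[m\in U_i,\ L_i(c+m)\le t]=\sum_i\mathbb E[L_i(c);L_i(c)\le t]\le K(16\epsilon t+4e^{-T})=0.01+o(1). \tag{12}$$

*Step 3: repeated embedding.* Let $k=\lfloor1/(1000\epsilon)\rfloor$, and let $w=m_1+\dots+m_k$ be a sum of independent samples of $M$. Convolution contracts total variation. Hence adding at most $k$ such samples to $c$ moves its distribution by at most $k\epsilon\le10^{-3}$.

Call an index $j$ *useful* if, for some $i$, all of the following hold:

- $m_j\in U_i$;
- $c\notin F_i$;
- no other $m_l$ lies in $U_i$;
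- $L_i(c+w)>t$.

The first condition has probability at least $1/4$. The second removes at most $16\epsilon$, and the third at most $18k\epsilon$. The pair $(m_j,\,c+w-m_j)$ is within $k\epsilon$ of $(m,c)$ in total variation, so by (12) the fourth removes at most $k\epsilon+0.01+o(1)$.

Each index is therefore useful with probability at least $1/5$. The number $N$ of useful indices is at most $k$, so $\Pr[N\ge k/10]\ge1/10$.

*Step 4: a second difference.* By (4),

$$L(c+w)+L(c-w)-2L(c)=\sum_vM(v)e^{\langle v,c\rangle-|v|^2/2}\big(2\cosh\langle v,w\rangle-2\big). \tag{13}$$

Every term is nonnegative. Keeping only the sets $U_i$ of useful indices and applying (11) shows that (13) is at least $N(t-8e^{-T})$. For large $n$, it is thus at least $kt/20$ with probability at least $1/10$.

On the other hand, $\mathbb E|L(c)-1|\le2\epsilon$ gives $P(|L-1|>100\epsilon)\le0.02$. Each of $c+w$ and $c-w$ is within $10^{-3}$ of $P$ in total variation. Hence (13) exceeds $400\epsilon$ with probability at most $0.062$.

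It follows that $kt\le8000\epsilon$. Since $k\ge1/(2000\epsilon)$ and $t\ge R/(32000\epsilon)$, we obtain $R\le10^{12}\epsilon^3$. No attempt has been made to optimize the constant. ∎

## VI. Achievability

This section proves part 1 of Theorem 2. Set

$$K=\lceil\epsilon^{-3}\rceil,\qquad p=\epsilon/2,\qquad d=\lfloor n/K\rfloor .$$

The cover consists of $K$ independent blocks from Lemma 2. Any leftover coordinates are independent copies of the cover on $\mathbb Z$ and are never changed.

The key holds a uniform block index and $J$ independent codewords drawn from $B$. The sender adds the codeword of the message to the indicated block.

*Detection.* The indicated block has distribution $(1-p)B+p(B*B)\ge(1-p)B$. If $N(x)$ counts the nonzero blocks of $x$, then

$$L(x)\ge\frac{(1-p)N(x)}{Kp}.$$

Under $P$, the count $N$ is binomial with parameters $K$ and $p$. So $Y=1-(1-p)N/(Kp)$ has mean $\epsilon/2$ and variance at most $1/(Kp)\le2\epsilon^2$. Therefore

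$$P_D=\mathbb E(1-L(c))_+\le\mathbb EY_+\le\tfrac12\Big(\mathbb EY+\sqrt{\mathbb EY^2}\Big)\le\tfrac12\Big(\frac\epsilon2+\frac{3\epsilon}2\Big)=\epsilon.$$

*Decoding.* The receiver observes $y=b+c'$, where $b$ is the transmitted codeword and $c'$ is the cover block. It selects the codeword with the largest inner product with $y$.

Fix $\gamma\in(0,1)$. By Lemma 2 and (6), with probability tending to 1,

$$\langle y,b\rangle\ge(1-\gamma)d,\qquad |y|^2\le2(1+\gamma)d.$$

Every other codeword is independent of $y$ and is $(1/p)$-sub-Gaussian. Hence

$$P_B\le o(1)+\frac Jp\exp\Big(-\frac{(1-\gamma)^2d}{4(1+\gamma)}\Big).$$

Since $\gamma$ is arbitrary, a payload of $(1/4-o(1))d$ nats is reliable. ∎

The same proof applies when $\epsilon\to0$ and $\epsilon^4n\to\infty$, because then $d\to\infty$ and eventually $p\ge1/d$. In that range it gives a reliable payload of $(1/4-o(1))\epsilon^3n$, which exceeds (1) by an unbounded factor.

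## VII. Relationship to the SRL

The input that attains Theorem 1 is usually zero, so it is not a reliable code for a single cover. The code of Section VI is reliable, but it meets only the detection constraint. The following result shows that a polynomial loss is unavoidable when reliability and the KL constraint are imposed together.

**Corollary 1.** *For fixed $\epsilon$, every code for a centered quadratic Gibbs cover with $\mathcal D(Q\|P)\le2\epsilon^2$ and $P_B\le1/4$ has $\ln J=O(n^{2/3}\ln^{1/3}n)$.*

*Proof.* Take $\gamma=1/2$ and $h=8\Delta$. By (8), $M(S_h)\ge3/4$. By Lemma 4, $M(|v|^2\ge\ln J)\ge1/2$ once $J$ is large. The intersection has mass at least $1/4$. Part 3 of Lemma 3 with $r=\ln J$ gives $(\ln J)^{3/2}=O(n\sqrt{\ln n})$. ∎

A stronger divergence restores the SRL for the whole class, through the usual second-moment identity for Gaussian mixtures.

**Proposition 1.** *For every centered quadratic Gibbs cover, $I(m;s)\le\sqrt{n\,\chi^2(Q\|P)/2}$.*

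*Proof.* Symmetrize $M$, which preserves $\mathbb E|m|^2$. Expanding (4) gives $\mathbb EL(c)^2=\mathbb Ee^{\langle m,m'\rangle}$. Hence

$$\chi^2(Q\|P)=\mathbb E\cosh\langle m,m'\rangle-1\ge\tfrac12\mathbb E\langle m,m'\rangle^2\ge\frac{(\mathbb E|m|^2)^2}{2n}.$$

Now apply (5) to the original input. ∎

## VIII. Bound Interpretation

The table collects the largest values over centered quadratic Gibbs covers, for fixed $\epsilon$ and $n\to\infty$. Each is to be compared with $\sqrt2\,\epsilon\sqrt n$ from (1).

| Constraint | Quantity | Result |
|---|---|---|
| $\chi^2\le4\epsilon^2$ | Mutual information | At most $\sqrt2\,\epsilon\sqrt n$ |
| $\mathcal D\le2\epsilon^2$ | Reliable payload | $O(n^{2/3}\ln^{1/3}n)$ |
| $\mathcal D\le2\epsilon^2$ | Mutual information | $(1+o(1))\epsilon^2n/\ln n$ |
| $P_D\le\epsilon$ | Reliable payload | $\Theta(\epsilon^3n)$ |

In [1], the quadratic Gibbs distribution is identified with a quantized Gaussian. A Gaussian rounded to integers is in fact a different distribution. Adopting that reading does not rescue the SRL under the detection constraint.

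**Proposition 2.** *There are zero-mean Gaussian vectors in $\mathbb R^n$, made of independent equicorrelated blocks, whose roundings to $\mathbb Z^n$ admit additive cover-independent codes with $\ln J\ge n/\ln n$, $P_D\to0$ and $P_B\to0$.*

The construction is explicit and is given in Appendix B.

## IX. Discussion

The covers constructed here are extremal examples with large cliques. They are not proposed as models of natural images. They show that a square root bound for digital covers cannot be deduced from the quadratic form of the energy alone, under either (2) or (3).

Three questions remain open.

- The converses use the symmetry and sub-Gaussianity of a cover with an integer center. Other centers could allow larger values.
- Theorem 2 determines the order of $R^*(\epsilon)$ but not its constant.
- Corollary 1 is only an upper bound. The reliable payload under a fixed KL budget may still be $O(\sqrt n)$ for every lattice.

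## X. Conclusion

The extent to which the bound of [1] can be exceeded was determined for additive embedding in centered quadratic Gibbs covers. First, the KL-constrained optimization problem has the asymptotic value $\epsilon^2n/\ln n$ for the best such cover. Second, the detection constraint allows reliable embedding at a positive rate, and the optimal rate is $\Theta(\epsilon^3)$. Third, the KL constraint combined with reliability limits the payload to $O(n^{2/3}\ln^{1/3}n)$, while a $\chi^2$ constraint restores the SRL.

## Appendix A: Proof of Lemma 5

Anti-concentration of inner products over large sets was studied in [18], [19]. The version needed here is proved with an energy-increment argument in the style of [20] and an approximate Stein identity.

Put $u=x/|x|$ and $\xi=\langle u,y\rangle$. By (6), $\|\mathbb Eyy^T\|_{\rm op}\le4A$. Also $\mathbb E\xi^2\ge\alpha n\|\mathbb Euu^T\|_F^2\ge\alpha$. Thus

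$$\alpha\le\mathbb E\xi^2\le4A.$$

Set $t=10(1+2\sqrt A)/\alpha$. Choose $\sigma$ large, and then $\eta$ small, so that

$$(2\sqrt A+2t)\,\frac{t\sqrt{2/\alpha}}\sigma+5\sigma e^{\sigma^2}\eta\le\frac12. \tag{14}$$

All implied constants below depend only on $A$ and $\alpha$.

*Step 1: a regular partition.* For a finite partition of the range of $y$, let $C=C(y)$ be the conditional mean of $yy^T$ on the cell containing $y$. Let $\tilde C$ be $C$ with its eigenvalues capped at 2.

Consider a cell of probability $\pi$. Let $\Pi$ project onto the eigenvectors of $C$ with eigenvalue above 2, and let $r$ be its rank. Jensen's inequality and (6) with $\theta=1/2$ give $\operatorname{tr}(\Pi C)\le4\ln(A/\pi)+2r$. Hence $\operatorname{tr}(C-\tilde C)\le4\ln(A/\pi)$. For partitions with boundedly many cells and large $n$, this implies

$$\mathbb E\big[(\operatorname{tr}(C-\tilde C))^2\big]=O(1),\qquad\mathbb E\|C\|_F^2\le5n. \tag{15}$$

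Start from the trivial partition. If an event $F$ determined by $y$ has $\|\mathbb E[yy^T-C;F]\|_F>\eta\sqrt n$, refine the partition by $F$. If $C'$ is the new conditional mean, then $\mathbb E\|C\|_F^2$ increases by

$$\mathbb E\|C'-C\|_F^2\ge\|\mathbb E[C'-C;F]\|_F^2>\eta^2n.$$

By (15), the process stops within $5/\eta^2$ steps.

A complex function $f$ with $|f|\le1$ splits into four $[0,1]$-valued parts, each an average of indicators. For the final partition and all such $f$, it follows that

$$\big\|\mathbb E[f(y)(yy^T-\tilde C)]\big\|_F\le4\eta\sqrt n+O(1)\le5\eta\sqrt n. \tag{16}$$

*Step 2: a vector field that is insensitive to noise.* Let $\omega(y)=e^{\sigma^2|y|^2/(2n)}\le e^{\sigma^2}$. For $z\in\mathbb R^n$, define

$$V(z)=\mathbb E_y\big[e^{i\langle z,y\rangle}(iy+\tilde Cz)\big],\qquad\Phi(z)=\mathbb E_y\big[\omega(y)e^{i\langle z,y\rangle}(iy+\tilde Cz)\big].$$

Let $g\sim\mathcal N(0,\sigma^2I/n)$ be independent of $x$ and $y$. Then

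$$\mathbb E_ge^{i\langle g,y\rangle}=\frac1{\omega(y)},\qquad\mathbb E_g\big[ge^{i\langle g,y\rangle}\big]=\frac{i\sigma^2y}{n\,\omega(y)}.$$

Hence $|\mathbb E_g\Phi(z+g)-V(z)|=O(n^{-1/2})$.

The Jacobian of $\Phi$ is

$$\mathbb E_y\big[\omega(y)e^{i\langle z,y\rangle}(\tilde C-yy^T+i\tilde Czy^T)\big].$$

On each cell, the last summand contributes a matrix of rank at most one and norm $O(|z|)$, because $|\mathbb E[f(y)y]|\le2\sqrt A$ whenever $|f|\le1$. By (16), the Jacobian therefore has Frobenius norm at most $5e^{\sigma^2}\eta\sqrt n+O(|z|)$.

Put $\zeta=tu+g$. The Gaussian Poincaré inequality, $\operatorname{Var}\phi(g)\le\frac{\sigma^2}n\mathbb E|\nabla\phi(g)|^2$, applied to each component of $\Phi$, gives

$$\mathbb E|\Phi(\zeta)-V(tu)|\le5\sigma e^{\sigma^2}\eta+o(1). \tag{17}$$

*Step 3: the field is nearly orthogonal to $u$.* Comparing the law of $\zeta$ given $x$ with the law of $g$ shows that $I(x;\zeta)\le t^2n/(2\sigma^2)$.

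Let $\Pi_\zeta$ project onto the span of the real and imaginary parts of $\Phi(\zeta)$. Its rank is at most 2. Apply the Donsker–Varadhan inequality against the product of the laws of $x$ and $\zeta$. With (6), this gives

$$\tfrac14\mathbb E|\Pi_\zeta x|^2\le I(x;\zeta)+\ln(2A),$$

and so $\mathbb E|\Pi_\zeta u|\le t\sqrt{2/\alpha}/\sigma+o(1)$.

Since $(I-\Pi_\zeta)\Phi(\zeta)=0$,

$$|u^TV(tu)|\le|\Pi_\zeta u|\,|V(tu)|+|V(tu)-\Phi(\zeta)|.$$

Also $|V(tu)|\le2\sqrt A+2t$. By (14) and (17), $|\mathbb E\,u^TV(tu)|\le1$ for large $n$.

*Step 4: conclusion.* Let $\nu=u^T\tilde C(y)u\in[0,2]$. Then $\mathbb E\,u^TV(tu)=\mathbb E[e^{it\xi}(i\xi+t\nu)]$. Taking real parts gives

$$\mathbb E[\nu\cos t\xi]\le\frac{1+\mathbb E|\xi|}t\le\frac\alpha{10}.$$

Moreover, $\mathbb E[u^TCu]=\mathbb E\xi^2\ge\alpha$ and $\|\mathbb Euu^T\|_{\rm op}\le4A/(\alpha n)$. With (15), these give $\mathbb E\nu\ge\alpha-o(1)$.

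If $|\langle x,y\rangle|\le n^{1/4}$, then $|\xi|\le\alpha^{-1/2}n^{-1/4}$. Consequently

$$0.9\,\alpha-o(1)\le\mathbb E[\nu(1-\cos t\xi)]\le4\Pr\big[|\langle x,y\rangle|>n^{1/4}\big]+o(1),$$

which proves the lemma. ∎

## Appendix B: Proof of Proposition 2

Set

$$K=\lfloor(\ln n)^{3/4}\rfloor,\qquad d=\lfloor n/K\rfloor,\qquad t=\ln\ln\ln n,\qquad\sigma=\frac1{2\sqrt{\ln d}}.$$

Each of $K$ independent blocks is obtained by rounding $(X_0+\sigma X_i)/(2t)$, $1\le i\le d$, where $X_0,\dots,X_d$ are independent standard normal variables. Leftover coordinates are independent and are never changed.

A block is nonzero with probability

$$p'\le\Pr[|X_0|\ge t-1]+d\Pr[|X_1|\ge2\sqrt{\ln d}]\to0.$$

Let $F$ be the event $|X_0-t|\le\sigma$. Its probability is $p=(\ln n)^{-1/2-o(1)}$, so $Kp\to\infty$.

Let $B$ be the law of a block given $F$. Given any value of $X_0$ in $F$, the entries are independent, and each is at least 1 with probability between $0.15$ and $0.85$. Hence every atom of $B$ has mass at most $0.85^d$.

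Use the encoder of Section VI with $J=\lceil e^{d/10}\rceil$, and decode by exact match. Then $\ln J\ge n/\ln n$ for large $n$, and

$$P_B\le p'+J\cdot0.85^d\to0.$$

Except with probability $p'$, embedding replaces the chosen block by a sample of $B$. This replacement is equivalent to conditioning a uniformly chosen block on $F$. On the underlying normal variables, that operation has likelihood ratio $N/(Kp)$, where $N$ counts the blocks in which $F$ occurs. By data processing,

$$P_D\le p'+\tfrac12\mathbb E\Big|\frac N{Kp}-1\Big|\le p'+\frac1{2\sqrt{Kp}}\to0.\qquad∎$$

## References

[1] H. Y. El-Arsh, A. Abdelaziz, A. Elliethy, H. A. Aly, and T. A. Gulliver, "Information-theoretic bounds for steganography in multimedia," arXiv:2207.04521, 2022.

[2] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

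[3] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[5] T. Filler, A. D. Ker, and J. Fridrich, "The square root law of steganographic capacity for Markov covers," *Proc. SPIE*, vol. 7254, 2009.

[6] A. D. Ker, "The square root law of steganography: Bringing theory closer to practice," *Proc. ACM IH&MMSec*, 2017.

[7] C. Bouette, L. Luzzi, and L. Wang, "Covert communication over two types of additive noise channels," arXiv:2303.11697, 2023.

[8] C. Bouette, L. Luzzi, and L. Wang, "Covert communication over additive-noise channels," arXiv:2402.16475, 2024.

[9] Y. Wang and P. Moulin, "Perfectly secure steganography: Capacity, error exponents, and code constructions," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

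[10] S. Lee, R. J. Baxley, M. A. Weitnauer, and B. Walkenhorst, "Achieving undetectable communication," *IEEE J. Sel. Topics Signal Process.*, vol. 9, 2015.

[11] T. V. Sobers, B. A. Bash, S. Guha, D. Towsley, and D. Goeckel, "Covert communication in the presence of an uninformed jammer," arXiv:1608.00698, 2016.

[12] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, "Covert communications on Poisson packet channels," *Proc. Allerton Conf.*, 2015.

[13] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, 1993.

[14] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, vol. 46, 1945.

[15] N. Stephens-Davidowitz, "Discrete Gaussian sampling reduces to CVP and SVP," arXiv:1506.07490, 2015.

[16] M. Kaminaga, "Thermal concentration and Poisson–Dirichlet edge statistics for random-lattice Gibbs ensembles," arXiv:2607.00311, 2026.

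[17] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[18] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, vol. 41, 2012.

[19] A. Rao and A. Yehudayoff, "Anticoncentration and the exact Gap-Hamming problem," *SIAM J. Discrete Math.*, vol. 36, 2022.

[20] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.
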